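# Multicast With Voluntary Priority: Who Asks for Guaranteed Delivery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prioritized multicast, a source starts a new status update once every node in a priority group has received the current one. We ask what happens when each node decides whether to join this group so as to minimize its own average age of information. If the link delays come from finitely many distributions whose hazard rates have positive finite limits, a node joins a sufficiently large group when its limiting mean residual delay is below two thirds of its mean delay, and stays out when it is above. For i.i.d. shifted exponential delays with rate $\lambda$ and shift $c$, joining is strictly dominant if $\lambda c\ge1/2$. If $\lambda c<1/2$, the equilibrium group stays bounded as the network grows, and its size diverges like $\exp(\pi/\sqrt{6-12\lambda c})$ near the threshold. We then compare pure equilibria with the best group size. For $n$ nodes, over all i.i.d. continuous delays with finite variance, the worst-case price of stability is $\frac29\log n-\frac49\log\log n+O(1)$, and the worst-case price of anarchy is $(\sqrt3/2^{9/4}+o(1))\sqrt{n/\log n}$.

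## I. Introduction

A stream of status updates often has two kinds of subscribers. A logger needs every update, while a controller or a display needs only a recent one. Recency is measured by the age of information [2], the time elapsed since the newest received update was generated. If subscribers declare their own needs, one that cares only about freshness can still claim to need every update.

Early work on age showed that the timing of updates matters even on a single link [2], [3]. Zhong, Soljanin and Yates [4] studied multicast in which acknowledgments determine when the next update starts. Their analysis has been extended to several hops [5] and several streams [6], and adaptive preemption in multicast is optimized in [7].

Our starting point is the model of Zhong, Yates and Soljanin [1], in which the source waits for a fixed group of $k$ priority nodes and the other nodes receive whatever reaches them in time. They found that priority nodes are fresher under shifted exponential delays and equally fresh under exponential delays. They also suggested that the hazard rate governs the difference.

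In this work, we let the nodes choose their class. The comparison in [1] does not settle this choice, because a node that asks for priority enlarges the group and slows the source for everyone, itself included. We determine which nodes ask, and how much freshness can be lost compared with a centrally chosen group.

In [1] and [4]–[7], a designer sets the stopping rule. Games with age costs have been studied for transmitters sharing a channel [8], [9] and for users who collect information [10]. The closest question we know is the purchase of priority in queues [11], [12], where customers may follow the crowd into an inefficient equilibrium. There, priority has a price and lets one customer overtake another. Here it is free, nobody is overtaken, and the only deterrent is the delay to the next update. To our knowledge, this game has not been studied. We measure its inefficiency by the price of anarchy [13] and the price of stability [14].

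## II. Problem Formulation

A source multicasts updates to $n$ nodes. Update $j$ needs time $X_{ij}$ to reach node $i$. All delays are independent and positive. Those of node $i$ have a continuous CDF $F_i=1-\bar F_i$, mean $\mu_i$ and finite variance. As in [1], feedback is instantaneous. When all nodes in the priority group $G$ have the current update, the source terminates it and immediately sends a fresh one. A service interval thus has length $Y=\max_{i\in G}X_i$.

Node 1 needs the full history and always belongs to $G$. Every other node chooses once whether to belong to $G$, and its cost is its time-average age $\Delta_i(G)$.

**Definition 1.** The group $G$ is an *equilibrium* if no node $i\ne1$ can strictly lower its age by changing its own choice.

We first put the age formulas of [1] in a form that allows unequal links. Let $A_j$ be the age at node $i$ when interval $j$ begins. At time $t$ into that interval, the age is $t+A_j\mathbf 1\{X_{ij}>t\}$. The area under the age curve in the interval is therefore $Y_j^2/2+A_j\min(X_{ij},Y_j)$, and

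$$A_{j+1}=Y_j+A_j\mathbf 1\{X_{ij}>Y_j\}.$$

After the first delivery, $A_j$ agrees with the stationary ergodic solution of this recursion, which has mean $\mathrm E[Y]/\mathrm P(X_i\le Y)$. Since $A_j$ is independent of the delays in interval $j$, the ergodic theorem gives the following.

**Lemma 1.** *With $R=\mathrm E[Y^2]/(2\mathrm E[Y])$,*

$$\Delta_i(G)=R+\frac{\mathrm E[\min(X_i,Y)]}{\mathrm P(X_i\le Y)}.\tag{1}$$

*In particular, $\Delta_i(G)=R+\mu_i$ for $i\in G$.*

Except in Theorem 1, the links are i.i.d. with CDF $F$ and mean $\mu$. Let $X_{l:k}$ be the $l$th smallest of $k$ delays, and write

$$a_k=\mathrm E[X_{k:k}],\qquad R_k=\frac{\mathrm E[X_{k:k}^2]}{2a_k},\qquad d_k=a_{k+1}-a_k,$$

with $a_0=0$. Integrating tail probabilities gives

$$d_k=\int_0^\infty F^k\bar F\,dt,\qquad a_{k+1}(R_{k+1}-R_k)=\int_0^\infty(t-R_k)F^k\bar F\,dt.\tag{2}$$

The mean gap between the two largest of $k$ delays is

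$$s_k=\mathrm E[X_{k:k}-X_{k-1:k}]=kd_{k-1}.$$

We use three elementary facts throughout.

- The sequence $a_k$ is concave by (2), so $d_k\le a_{k+1}/(k+1)$.
- Jensen's inequality gives $R_k\ge a_k/2$.
- The sequence $R_k$ is nondecreasing. Indeed, $2R_k$ is the mean of the law proportional to $tF^{k-1}dF$, and raising $k$ reweights this law by a nondecreasing function.

When $|G|=k$, a non-priority node has $\mathrm P(X\le Y)=k/(k+1)$ and $\mathrm E[\min(X,Y)]=\mu-d_k$. By Lemma 1, the priority and non-priority ages are

$$\Delta_P(k)=\mu+R_k,\qquad \Delta_E(k)=\mu+R_k+\frac{\mu-s_{k+1}}{k}.\tag{3}$$

These are equivalent to Theorems 1 and 2 of [1]. The gain from joining $k$ other nodes, scaled by $k$, is

$$g_k=k\big(\Delta_E(k)-\Delta_P(k+1)\big)=\mu-s_{k+1}-k(R_{k+1}-R_k).\tag{4}$$

Thus $k$ is an equilibrium size exactly when

$$(k=1\text{ or }g_{k-1}\ge0)\quad\text{and}\quad(k=n\text{ or }g_k\le0).\tag{5}$$

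An equilibrium always exists. The smallest is the first $k<n$ with $g_k\le0$, or $n$ if there is no such $k$. In the latter case, joining is a strictly dominant strategy.

## III. Equilibrium Priority Groups

A node's choice matters only in intervals in which it is the last to receive the update. Suppose that its hazard rate in the tail is $\lambda$. By holding the source, it is served after a residual delay of about $1/\lambda$, instead of starting over with mean delay $\mu$. It also lengthens the interval by about $1/\lambda$, and in a large group half of that appears in $R$. The next theorem makes this balance precise, and allows unequal links.

**Theorem 1 (two-thirds rule).** *Let all the $F_i$ belong to a fixed finite set of distributions, each with a hazard rate that tends to a limit in $(0,\infty)$. Let $\lambda_i$ be the limit for node $i$. For $i\notin G$, as $|G|\to\infty$ and uniformly over the composition of $G$,*

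$$\Delta_i(G)-\Delta_i(G\cup\{i\})=\mathrm P(X_i>Y)\Big(\mu_i-\frac{3}{2\lambda_i}+o(1)\Big).\tag{6}$$

*Suppose also that no distribution in the set has $\lambda\mu=3/2$, and let*

$$G^*=\{1\}\cup\{i:1/\lambda_i<\tfrac23\mu_i\}.$$

*There is a constant $K_0$, depending only on the set, such that every equilibrium with more than $K_0$ members equals $G^*$, and $G^*$ is an equilibrium whenever $|G^*|>K_0$.*

The proof is in the Appendix. For shifted exponential links with a common shift $c$, the condition for joining is $\lambda_ic>1/2$. In a large group it is therefore the fast nodes that ask for the guarantee. The slow nodes, which miss the most updates, decline it.

For i.i.d. shifted exponential links, $F(t)=1-e^{-\lambda(t-c)}$ for $t\ge c$, we can solve the game for every $n$. Measure time in units of $1/\lambda$ and put $z=\lambda c$. Then $s_{k+1}=1$, and $X_{k:k}$ has mean $a_k=z+H_k$ and variance $v_k$, where $H_k=\sum_{i\le k}1/i$ and $v_k=\sum_{i\le k}1/i^2$. Substituting $2R_k=a_k+v_k/a_k$ into (4) yields

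$$2g_k=2z-\psi_k,\qquad \psi_k=\frac{k}{k+1}(1-w_k),\qquad w_k=\frac{v_k-a_k/(k+1)}{a_ka_{k+1}}.\tag{7}$$

**Theorem 2.** *Let the links be i.i.d. shifted exponential, with $z=\lambda c$.*

*(a) If $z\ge1/2$, joining is strictly dominant for every $n$.*

*(b) If $0\le z<1/2$, then $K(z)=\min\{k:\psi_k\ge2z\}$ is finite. The only equilibrium size is $\min(n,K)$, except that $K+1$ is also one when $K<n$ and $\psi_K=2z$.*

*(c) We have $K(0)=1$. As $z\uparrow1/2$, with $\gamma$ denoting Euler's constant,*

$$K(z)\sim e^{-\gamma-1/2}\exp\Big(\frac{\pi}{\sqrt{6(1-2z)}}\Big).$$

The proof is in the Appendix. In case (a), every node has age $\Delta_P(n)\sim(\log n)/(2\lambda)$, whereas with $G=\{1\}$ all ages are independent of $n$. In a large network, voluntary priority then leaves every node worse off.

Dominance also holds beyond the shifted exponential family.

**Theorem 3.** *If the links are i.i.d. with a nondecreasing hazard rate and $\mathrm E|X_1-X_2|\le2\mu/3$, then joining is strictly dominant for every $n$.*

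*Proof.* Let $h$ be the hazard rate and $Z=X_{k+1:k+1}$. By (2), $s_{k+1}=\mathrm E[1/h(Z)]$, which is nonincreasing in $k$. Since $1/h$ is nonincreasing,

$$(k+1)\int_0^\infty tF^k\bar F\,dt=\mathrm E[Z/h(Z)]\le a_{k+1}s_{k+1}.$$

Using this and $R_k\ge a_k/2$ in (2) and (4), we obtain

$$g_k\ge\mu-s_{k+1}\Big[1+\frac{k}{2(k+1)}\Big(1+\frac{d_k}{a_{k+1}}\Big)\Big]>\mu-\frac32s_{k+1}.\tag{8}$$

Finally, $s_{k+1}\le s_2=\mathrm E|X_1-X_2|\le2\mu/3$. ∎

The model of [1] is motivated by rateless codes. If coded chunks arrive as a Poisson process and $r$ of them are needed, the delay is Erlang with shape $r$. The Appendix derives the following from (8).

**Corollary 1.** *For i.i.d. Erlang delays, no node joins node 1 in equilibrium if $r=1$, and joining is strictly dominant if $r\ge2$.*

## IV. The Cost of Voluntary Priority

With i.i.d. links and $k$ priority nodes, the age averaged over the network is

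$$C(k)=\frac kn\Delta_P(k)+\Big(1-\frac kn\Big)\Delta_E(k).$$

Let $C^*=\min_{1\le k\le n}C(k)$. The worst-case prices of stability and anarchy are

$$\mathrm{PoS}_n=\sup_F\min_k\frac{C(k)}{C^*},\qquad \mathrm{PoA}_n=\sup_F\max_k\frac{C(k)}{C^*}.$$

Here $k$ ranges over the equilibrium sizes and $F$ over continuous distributions with finite variance. The ratios are scale invariant, so we take $\mu=1$ in the upper bounds.

For the lower bounds we may evaluate (3) and (4) at a distribution with atoms. For fixed $n$, these expressions are continuous in the first two moments of finitely many maxima. Adding a small independent uniform delay makes the distribution continuous, preserves the strict inequalities $g_k>0$, and changes each $C(k)$ arbitrarily little.

**Lemma 2.** *Let $\mu=1$.*

*(a) For every $k$, we have $R_k\le C(k)\le R_k+2$, $\Delta_P(k)\ge3/2$, and*

$$\Delta_E(k)\ge\frac32+\frac1{20}\Big(R_k-\frac12+\frac1k\Big).$$

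*In particular, $C^*\ge3/2$.*

*(b) If $k\ge2$ and $g_{k-1}\ge0$, then $s_k\le1$ and $R_k\le a_k/2+3$.*

The proof is in the Appendix. Part (b) is what makes distribution-free bounds possible: if a node is willing to stay in the group, the variance of the service interval contributes at most $3\mu$ to $R_k$. Part (a) gives $C(1)\le C^*+2\le\frac73C^*$, so a source that refuses all requests loses only a constant factor. Granting them can cost much more, even in the best equilibrium.

**Theorem 4.** *As $n\to\infty$,*

$$\mathrm{PoS}_n=\frac29\log n-\frac49\log\log n+O(1).$$

*The lower bound is attained by distributions for which joining is strictly dominant.*

*Proof.* Put $L=\log n$ and $B=L-2\log L$. The claim is that $\mathrm{PoS}_n=\frac29B+O(1)$.

*Upper bound.* Let $k$ be the smallest equilibrium size and $j$ an optimal size, and write $C^*=3/2+\varepsilon$. If $k\le j$, then $C(k)\le C^*+2$. Assume therefore that $k>j$.

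We sum along improving moves, as in the potential method of [14]. For $i<k$, the inequality $g_i>0$ gives $(R_{i+1}-R_i)+d_i<1/i$. Hence, for $1\le l\le k$,

$$R_k+a_k\le R_l+a_l+1+\log(n/l).$$

The left side is at least $3R_k-6$ by Lemma 2(b), and $a_l\le2R_l$. Thus

$$C(k)\le R_l+\tfrac13\log(n/l)+5.\tag{9}$$

Take $l=j$ first. If $j>n/2$, then (9) gives a bounded ratio. If $\varepsilon\ge1/40$, it gives a ratio of at most $L/(9/2+3/40)+O(1)$, which is below the claimed bound.

In the remaining case, Lemma 2(a) gives $R_j-1/2+1/j\le40\varepsilon<1$. It follows that

$$j\ge2,\qquad j\ge\frac1{40\varepsilon},\qquad a_j-1\le80\varepsilon.$$

Let $m=\lceil1/\varepsilon\rceil$ and $l=\min(k,mj)$. Concavity gives $a_l\le1+2m(a_j-1)\le321$. Since $g_{l-1}>0$, Lemma 2(b) shows that $R_l=O(1)$. If $l=k$, the ratio is bounded. Otherwise $l\ge1/(40\varepsilon^2)$, and (9) yields

$$\frac{C(k)}{C^*}\le\frac29\cdot\frac{B+2\log(\varepsilon L)}{1+2\varepsilon/3}+O(1).$$

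For large $n$ we have $2\log(\varepsilon L)\le\varepsilon L/3+2\le2\varepsilon B/3+2$. The ratio is therefore at most $\frac29B+O(1)$.

*Lower bound.* Let $p=1/L^2$. With probability $1-p$, let $X=1$. With probability $p$, let $X$ be $1$ plus an exponential variable of mean $2/3$. Then $F=0$ below $1$, and $\bar F\,dt=\frac23dF$ above $1$. With $w=(1-p)^{k+1}$, this gives

$$s_{k+1}=\tfrac23(1-w),\qquad \int_0^\infty tF^k\bar F\,dt\le\frac{2a_{k+1}}{3(k+1)}.$$

Put $u=k/(k+1)$, so that $R_k\ge a_k/2\ge ua_{k+1}/2$. By (2),

$$k(R_{k+1}-R_k)\le\tfrac23u\Big(1-\frac u2(1-w)\Big)\le\tfrac13(1+w).$$

Hence $g_k\ge\mu-1>0$ for all $k$, and joining is strictly dominant. Moreover,

$$a_n\ge1+\tfrac23\int_0^{B}\big(1-e^{-npe^{-t}}\big)dt\ge\tfrac23B,$$

because $np=e^B$. So $C(n)\ge B/3$.

On the other hand, $a_j\ge1$ and $\mathrm E[X_{j:j}^2]\le1+3jp$. By (3), $C(j)\le3/2+O(1/j+jp)$. Taking $j=\lceil L\rceil$ gives $C^*\le3/2+O(1/L)$, so the ratio is at least $\frac29B-O(1)$. ∎

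The worst equilibria arise differently. If almost every interval contains two very late priority nodes, no single node can speed up the source by leaving. Such rare long delays also raise the optimal age, and the next lemma quantifies this. Let $\beta=(8\sqrt2/3)^{1/2}\approx1.942$.

**Lemma 3.** *If $\bar F(M)=p$, then*

$$C^*\ge\big(1-O(\sqrt p+1/n)\big)\,\beta M\sqrt p,$$

*where the implied constant is absolute.*

The proof is in the Appendix. The constant $\beta$ is best possible, as the construction below shows.

**Theorem 5.** *As $n\to\infty$,*

$$\mathrm{PoA}_n=\Big(\frac{\sqrt3}{2^{9/4}}+o(1)\Big)\sqrt{\frac n{\log n}}.$$

*Proof.* The constant equals $1/(\sqrt2\beta)$. In both directions we set $p=\theta(\log n)/n$ for a fixed $\theta>0$.

*Upper bound.* Take $\theta<1/2$ and choose $M$ with $\bar F(M)=p$. An equilibrium of size 1 has ratio at most $7/3$, so consider one of size $k\ge2$. By Lemma 2(b),

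$$1\ge s_k\ge(1-p)^n\,k\int_M^\infty\bar F\,dt.$$

Therefore $a_k\le M+k\int_M^\infty\bar F\,dt\le M+O(n^\theta)$. Lemma 2 now gives $C(k)\le M/2+O(n^\theta)$. By Lemma 3 and $C^*\ge3/2$,

$$\frac{C(k)}{C^*}\le\frac{1+o(1)}{2\beta\sqrt p}+O(n^\theta),$$

uniformly in $F$. Let $n\to\infty$ and then $\theta\uparrow1/2$.

*Lower bound.* Take $\theta>1/2$ and $M=\beta/\sqrt p$. Let $W=(2\sqrt2-4U)^+$ with $U$ uniform on $(0,1)$. For an independent copy $W'$,

$$\mathrm E[W]=1,\qquad \mathrm E[W^2]=\tfrac{4\sqrt2}3,\qquad \mathrm E[\min(W,W')]=\tfrac{\sqrt2}3.$$

Let $X=M$ with probability $p$, and $X=W$ otherwise. Then $\mu\to1$ and $\Delta_P(1)$ is bounded. Since $\Delta_E(1)=R_1+2\mathrm E[\min(X_1,X_2)]$,

$$C(1)\to\tfrac12\Big(\tfrac{4\sqrt2}3+\beta^2\Big)+\tfrac{2\sqrt2}3=\beta^2.$$

Also $a_n\sim M$, so $C(n)\ge(1-o(1))M/2$.

It remains to check that $n$ is an equilibrium size. The gap between the two largest delays vanishes when two delays equal $M$, so

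$$s_n\le M(1+np)(1-p)^{n-1}\to0.$$

By (2), $(n-1)(R_n-R_{n-1})\le Ms_n/a_n\to0$. Thus $g_{n-1}\ge1-o(1)>0$. The ratio at this equilibrium is at least $(1-o(1))/(2\beta\sqrt p)$. Let $\theta\downarrow1/2$. ∎

## V. Evaluation

The values in this section are computed from (3) and (7). The table shows the equilibrium group size in a sufficiently large network with i.i.d. shifted exponential links.

| $\lambda c$ | 0.2 | 0.3 | 0.4 | 0.45 | 0.49 | 0.495 | $\ge0.5$ |
|---|---|---|---|---|---|---|---|
| Group size | 1 | 3 | 10 | 33 | $\approx3.2\times10^3$ | $\approx1.3\times10^5$ | $n$ |

The group is small until $\lambda c$ is close to $1/2$. With 1000 nodes, raising $\lambda c$ from $0.45$ to $0.49$ takes it from 33 members to the whole network.

For $\lambda=c=1$ and $n=1000$, a priority group of three gives age $3.66$ to its members and $3.99$ to the other nodes. In equilibrium all nodes join, and each has age $6.34$. The last node to join gains only about $5\times10^{-4}$.

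## VI. Conclusion

We have studied prioritized multicast in which nodes choose their own class. For finitely many link types with positive finite limiting hazard rates, the decision to join a large group follows a two-thirds rule. For i.i.d. shifted exponential links, priority lowers the age within a fixed group whenever $c>0$, but asking for it is dominant in networks of every size exactly when $\lambda c\ge1/2$. For general i.i.d. links, we found the worst-case loss in the best and worst pure equilibria, with sharp leading constants.

Our price of anarchy bound does not cover mixed equilibria, and the extremal distributions in Theorems 4 and 5 depend on $n$. We have not determined whether a pure equilibrium always exists with unequal links.

## Appendix

### Proof of Theorem 1

All estimates below are uniform in $G$ and $i$. Let $q=\mathrm P(X_i>Y)$, and let $\mathrm E^*$ denote expectation given $X_i>Y$. We first find $\tau=\tau(G)\to\infty$ such that

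$$\mathrm E[(Y-\tau)^2]=O(1),\qquad \mathrm E^*[(Y-\tau)^2]=O(1).\tag{10}$$

For a distribution $F$ in the set, with hazard rate $h$,

$$-\frac{d}{dt}\log(-\log F)=h\cdot\frac{\bar F}{-F\log F},$$

and this has the same limit as $h$. Choose $t_0$ and $0<b_1\le b_2$ so that, for every $F$ in the set, both this quantity and $h$ lie in $[b_1,b_2]$ on $[t_0,\infty)$.

Let $\Lambda=-\sum_{j\in G}\log F_j$. Then $-(\log\Lambda)'$ is a weighted average of such quantities, so it also lies in $[b_1,b_2]$ on $[t_0,\infty)$. Define $\tau$ by $\Lambda(\tau)=1$. Since $\Lambda(t)\ge|G|\min_F\bar F(t)$, we have $\tau\to\infty$, and we may assume $\tau\ge t_0$.

The CDF of $Y$ is $e^{-\Lambda}$, so $V=\Lambda(Y)$ is exponential with mean 1. With $\tilde Y=\max(Y,t_0)$, we have $b_1|\tilde Y-\tau|\le|\log V|$. Hence

$$|Y-\tau|\le t_0+|\log V|/b_1,$$

which proves the first bound in (10).

Conditioning on $X_i>Y$ reweights the law of $Y$ by $\rho=\bar F_i(Y)/\bar F_i(\tau)$. On $\{Y>\tau\}$ we have $\rho\le1$. On $\{Y\le\tau\}$, an event of probability $1/e$,

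$$1\le\rho\le\frac{e^{b_2(\tau-\tilde Y)}}{\bar F_i(t_0)}\le\frac{V^{b_2/b_1}}{\bar F_i(t_0)}.$$

Thus $\mathrm E[\rho]\ge1/e$ and $\mathrm E[\rho(Y-\tau)^2]=O(1)$. This proves the second bound.

By (10), $q\to0$, $\mathrm E[Y]=\tau+O(1)$ and $R=\tau/2+O(1)$. Put $\xi=X_i-Y$. Given $Y=y$ and $X_i>y$, the variable $\xi$ has a second moment bounded in $y$, and its mean tends to $1/\lambda_i$ as $y\to\infty$. So $\mathrm E^*[\xi^2]=O(1)$ and $\mathrm E^*[\xi]\to1/\lambda_i$.

When node $i$ joins, the interval becomes $Y+\xi^+$. Lemma 1 gives

$$\frac{\Delta_i(G)-\Delta_i(G\cup\{i\})}{q}=\frac{\mu_i-\mathrm E^*[\xi]}{1-q}-\frac{\mathrm E^*[(Y-R)\xi+\xi^2/2]}{\mathrm E[Y]+q\,\mathrm E^*[\xi]}.$$

By (10) and Cauchy–Schwarz, the last numerator is $\frac\tau2\mathrm E^*[\xi]+O(1)$. The right side therefore tends to $\mu_i-1/\lambda_i-1/(2\lambda_i)$, which proves (6).

Choose $K_0$ so that (6) has the sign of $\mu_i-3/(2\lambda_i)$ whenever $|G|\ge K_0$. If a group has more than $K_0$ members, every node faces at least $K_0$ other members. Each node $i\ne1$ then strictly prefers to be inside if $i\in G^*$ and outside otherwise. ∎

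### Proof of Theorem 2

(a) Since $a_{k+1}\ge1$, we have $w_k>-1/(k+1)$. Thus $\psi_k<k(k+2)/(k+1)^2<1$, and $g_k>0$ whenever $z\ge1/2$.

(b) Let $N_k=v_k-a_k/(k+1)$. For $z<1/2$ we have $a_k<k+1$, so $N_k>0$. A direct calculation gives

$$N_{k+1}-N_k=\frac{a_{k+1}}{(k+1)(k+2)},\qquad\text{so}\qquad w_{k+1}-w_k\le\frac1{(k+1)(k+2)a_{k+2}}.$$

Consequently,

$$\psi_{k+1}-\psi_k=\frac{1-w_{k+1}}{(k+1)(k+2)}-\frac k{k+1}(w_{k+1}-w_k)\ge\frac{1-w_{k+1}-1/a_{k+2}}{(k+1)(k+2)}.$$

Now $v_{k+1}/a_{k+1}\le v_2/H_2=5/6$, so $w_{k+1}<5/(6a_{k+2})$. Also $a_{k+2}\ge H_3=11/6$. The last numerator is therefore positive. Thus $\psi_k$ is strictly increasing, and by (7) it tends to $1>2z$. The claim follows from (5).

(c) At $z=0$ we have $\psi_1=1/3$, so $K=1$. Next put $\delta=1-2z$. Since $1-\psi_k\ge1/(k+1)$, we have $K\to\infty$ as $\delta\downarrow0$. Uniformly for $z\in[0,1/2]$, (7) gives $1-\psi_k=\pi^2/(6a_k^2)+O(1/k)$. Hence

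$$\frac\pi{\sqrt{6(1-\psi_k)}}=a_k+O(a_k^3/k)=z+\gamma+\log k+o(1).$$

Apply this at $K-1$ and $K$, where $1-\psi_K\le\delta<1-\psi_{K-1}$. We get $\log K=\pi/\sqrt{6\delta}-\gamma-1/2+o(1)$. ∎

### Proof of Corollary 1

The case $r=1$ is Theorem 2 with $z=0$. For shape $r$, the mean difference of the gamma distribution is $\mathrm E|X_1-X_2|=2\mu\binom{2r}r4^{-r}$. This is at most $5\mu/8$ for $r\ge3$, so Theorem 3 applies.

For $r=2$, take $\bar F(t)=(1+t)e^{-t}$, so that $\mu=2$. Evaluating (2) gives, to three decimals,

$$(s_2,s_3,s_4,s_5)=(1.500,\,1.389,\,1.337,\,1.306),\qquad (a_2,a_3,a_4)=(2.750,\,3.213,\,3.547).$$

The first bound in (8) gives $g_1>0.02$, $g_2>0.07$ and $g_3>0.1$. For $k\ge4$ we have $s_{k+1}\le s_5<4/3$, and the second bound gives $g_k>0$. ∎

### Proof of Lemma 2

(a) The second term of (1) lies in $[0,2]$, which bounds $C(k)$. Put $x=R_k-1/2\ge0$. By (3),

$$\Delta_P(k)=\tfrac32+x,\qquad \Delta_E(k)=\tfrac32+x+\tfrac1k-\big(1+\tfrac1k\big)d_k.$$

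It suffices to show that $(1+1/k)d_k\le0.95(x+1/k)$.

For $k\ge4$, concavity gives $x\ge(a_k-1)/2\ge(k-1)d_k/2$. So $(1+1/k)d_k\le5x/6$.

For $k\le3$, let $\sigma^2$ be the variance of $X$. We use the classical Cauchy–Schwarz bound $d_1=2\,\mathrm{Cov}(X,F(X))\le\sigma/\sqrt3$ [15]. It gives $x\ge R_1-1/2=\sigma^2/2\ge3d_k^2/2$, and hence $x+1/k\ge d_k\sqrt{6/k}$. The claim follows because $(k+1)/\sqrt{6k}<0.95$ for $k\le3$.

(b) Write $a=a_k$, $s=s_k$, $Y=X_{k:k}$ and $Z=X_{k-1:k}$. The hypothesis gives

$$0\le(k-1)(R_k-R_{k-1})\le1-s,\tag{11}$$

so $s\le1$. Deleting one of the $k$ delays at random gives the standard recurrence

$$k\,\mathrm E[X_{k-1:k-1}^r]=(k-1)\mathrm E[Y^r]+\mathrm E[Z^r].$$

Its cases $r=1$ and $r=2$ combine to give

$$ka_{k-1}(R_k-R_{k-1})=R_k(a-s)-\tfrac12\mathrm E[Z^2].\tag{12}$$

To bound $\mathrm E[Z^2]$, inspect the delays in order until one exceeds $t$. The event $Z>t$ requires another such delay among those remaining, so $\mathrm P(Z>t)\le\mathrm P(Y>t)^2$. For an independent copy $Y'$ of $Y$, it follows that

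$$\mathrm E[Z^2]\le\mathrm E[\min(Y,Y')^2]\le\mathrm E[YY']=a^2.$$

By (11), the left side of (12) is at most $2a(1-s)$. Rearranging,

$$(R_k-a/2)(a-s)\le a(2-3s/2).$$

Concavity gives $a\ge1+(k-1)s/k\ge1+s/2>s$. Hence $a(1+3s/2)\ge1+2s\ge3s$, which is equivalent to $a(2-3s/2)\le3(a-s)$. Dividing by $a-s$ completes the proof. ∎

### Proof of Lemma 3

Fix $j\le4$, and let $Y=X_{j:j}$ and $a=a_j$. Define

$$P=\mathrm P(Y>M)=jp(1-O(p)),\qquad Y_0=Y\mathbf 1\{Y\le M\},$$

$$T=\mathrm E[Y^2;Y>M]\ge PM^2,\qquad \eta=\mathrm E[Y;Y>M].$$

Since $T\le2aR_j\le4R_j^2$, Cauchy–Schwarz gives $\eta\le\sqrt{PT}\le2\sqrt P\,R_j$.

*Groups of size at least 4.* Taking $j=4$,

$$R_4\ge\frac{T+(a-\eta)^2}{2a}\ge\frac T{2a}+\frac a2-\eta\ge\sqrt T-2\sqrt P\,R_4.$$

Every $k\ge4$ therefore has $C(k)\ge R_4\ge(1-O(\sqrt p))\,2M\sqrt p$, and $2>\beta$.

*Groups of size $j\le3$.* Let $U=1-F(Y)^j$, which is uniform on $(0,1)$, and let $\alpha=(j+1)/j^2$. Since $\bar F\ge(1-F^j)/j$, Lemma 1 gives

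$$\Delta_E(j)-R_j=\frac{j+1}j\int_0^\infty\bar F(1-F^j)\,dt\ge\alpha\int_0^\infty(1-F^j)^2dt=2\alpha\,\mathrm E[UY].$$

Hence

$$\Delta_E(j)\ge\frac T{2a}+\mathrm E\Big[\frac{Y_0^2}{2a}+2\alpha UY_0\Big].$$

For $y\ge0$ and real $b$, we have $y^2/(2a)\ge by-\frac a2(b^+)^2$. Apply this with $y=Y_0$ and $b=2\sqrt\alpha-2\alpha U$, for which $\mathrm E[(b^+)^2]\le\frac43\sqrt\alpha$. We obtain

$$\Delta_E(j)\ge\frac T{2a}+\frac43\sqrt\alpha\,a-2\sqrt\alpha\,\eta\ge\Big(\frac83\sqrt\alpha\,T\Big)^{1/2}-4\sqrt{\alpha P}\,\Delta_E(j).$$

Since $j\sqrt\alpha=\sqrt{j+1}\ge\sqrt2$, this gives $\Delta_E(j)\ge(1-O(\sqrt p))\beta M\sqrt p$. Finally, $C(j)\ge(1-3/n)\Delta_E(j)$. ∎
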